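# The social cost discrepancy of Voronoi games on graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Voronoi game on an $n$-vertex graph, each of $k$ players occupies a vertex and earns the vertices closest to it. The social cost discrepancy is the worst ratio between the costs of two pure Nash equilibria. Dürr and Thang proved that on connected graphs it is $\Omega(\sqrt{n/k})$ and $O(\sqrt{kn})$. We close this gap: for all $2\le k<n$, the worst discrepancy on connected graphs is
$$\frac1k\sqrt{\frac{(k-1)n}{2}}+\frac{n}{n-k}+O\big((n/k)^{2/5}\big).$$
The same formula, with the first term multiplied by $\sqrt2$, gives the worst price of anarchy and the worst price of stability. We also strengthen their $\mathcal{NP}$-hardness theorem, by showing that deciding the existence of a pure equilibrium is W[1]-hard in the number of players.

## 1 Introduction

Voronoi games model competing firms that open facilities for customers who always go to the nearest one [1]. Dürr and Thang [6] studied the version in which the customers are the $n$ vertices of a graph and each of $k$ players opens one facility. The social cost is the total distance travelled by the customers. They proved that deciding whether a pure Nash equilibrium exists is $\mathcal{NP}$-complete. They also introduced the *social cost discrepancy*, which compares the worst equilibrium with the best one, and bounded it between $\Omega(\sqrt{n/k})$ and $O(\sqrt{kn})$. These bounds are a factor $k$ apart.

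Later work has concentrated on special graphs and on variants. On cycles, Mavronicolas et al. [11] showed that the price of anarchy [10] is $9/4$ and the price of stability [2] is $1$. Equilibria have also been studied on transitive graphs [7], on continuous networks [8], and when players outnumber customers [9]. Hardness results for a sequential two-player version appear in [13]. To our knowledge, the bounds of [6] have remained the best ones for general graphs.

We address three questions:

- How much can the costs of two equilibria differ?
- How far can equilibria be from the optimum?
- Can one decide existence much faster than by trying all $n^k$ profiles?

Our main result, Theorem 3, answers the first two. Let $\Delta(n,k)$, $\mathrm{PoA}(n,k)$ and $\mathrm{PoS}(n,k)$ be the largest discrepancy, price of anarchy and price of stability over connected $n$-vertex graphs that have a pure equilibrium. Uniformly for $2\le k<n$,
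$$\Delta(n,k)=\frac{\sqrt{(k-1)n/2}}{k}+\frac n{n-k}+O\big((n/k)^{2/5}\big),$$
$$\mathrm{PoA}(n,k),\ \mathrm{PoS}(n,k)=\frac{\sqrt{(k-1)n}}{k}+\frac n{n-k}+O\big((n/k)^{2/5}\big).$$
All three quantities are therefore $\Theta(\sqrt{n/k}+n/(n-k))$, and their leading constants are determined whenever they tend to infinity. Neither bound of [6] has the right order on the whole range. For $k=n/2$ the discrepancy is bounded, where the previous upper bound was $O(n)$. For $k=n-1$ it is linear in $n$, where the previous lower bound was constant. We also prove the explicit bound $\sqrt{n/k}+1+4n/(n-k)$ on the price of anarchy of mixed and coarse correlated equilibria, which exist on every graph (Theorem 2).

The upper bound of [6] groups Voronoi cells into stars. We instead charge each customer to the vertices of its shortest path to a facility. At equilibrium no vertex is charged more than $n/k$ times, and a profile that makes these paths cheap must spend facilities on them. If that profile is itself an equilibrium, an isolated player must have two vertices at every distance below that of its nearest competitor. This is the source of the factor $\sqrt2$.

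For the third question, we show that existence is W[1]-hard in $k$, even on graphs of diameter at most four. Under the Exponential Time Hypothesis, the exponent of exhaustive search is optimal up to a constant factor (Theorem 1).

## 2 The game

We use the model of [6]. Throughout, $G(V,E)$ is a connected graph with $n$ vertices and distance function $d$, and there are $k$ players with $2\le k<n$. We write
$$m=n/k,\qquad \beta=\frac{\sqrt{(k-1)n}}{k}=\sqrt{(1-1/k)\,m}.$$

- A *profile* $f=(f_1,\dots,f_k)\in V^k$ gives the *facility* of each player. Facilities may coincide. We set $d(v,f)=\min_i d(v,f_i)$.
- Each vertex $v$ is a *customer* and is divided equally among the players closest to it. The share of player $i$ is $F_{i,v}$, and its *payoff* is $p_i=\sum_v F_{i,v}$. The payoffs sum to $n$.
- An *equilibrium* is a profile in which no player can strictly increase its payoff by moving. Equilibria are pure unless stated otherwise.
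- The *social cost* is $\mathrm{cost}(f)=\sum_v d(v,f)$. It is at least $n-k$.

Let $A$ and $B$ be the largest and smallest costs of an equilibrium of $G$, and let $C$ be the smallest cost of any profile. The discrepancy of $G$ is $A/B$, its price of anarchy is $A/C$, and its price of stability is $B/C$. All constants hidden in $O(\cdot)$ are absolute.

**Lemma 1** ([6, Lemma 1]). *In an equilibrium, the largest payoff is at most twice the smallest, and every payoff exceeds $m/2$.*

For a profile $f$ we define
$$B(v)=\{x: d(v,x)<d(v,f)\},\qquad S(x)=\{v: x\in B(v)\}.$$
So $S(x)$ consists of the customers that a new facility at $x$ would win outright. The next lemma uses the deviation of a poorest player, as in [6]. Up to rounding, it says that an equilibrium is a proportionally fair clustering in the sense of [4].

**Lemma 2.** *If $f$ is an equilibrium, then $|S(x)|\le m$ for every vertex $x$.*

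*Proof.* Some player earns at most $m$. By moving to $x$ it would earn at least $|S(x)|$. ∎

**Lemma 3.** *In an equilibrium $g$, no unoccupied vertex separates a player from all the other players. Consequently, if the nearest other player is at distance $R$ from $g_i$, then for every integer $1\le r<R$ there are at least two vertices at distance exactly $r$ from $g_i$.*

*Proof.* Suppose that an unoccupied vertex $x$ separates $g_i$ from all other players, and move player $i$ to $x$. It now wins outright $x$ and the component of $G-x$ containing $g_i$. It is strictly closer than before to every other customer. So none of its shares decreases.

Take a shortest path $z_0,\dots,z_R$ from $g_i$ to a nearest other player. This path has $x$ as an inner vertex. The customer $z=z_{\lceil R/2\rceil}$ is at distance $\lfloor R/2\rfloor$ from the nearest other player, and $d(z,x)\le\lceil R/2\rceil-1$. If $R$ is even, the share of $i$ in $z$ rises from at most $1/2$ to $1$. If $R$ is odd, it rises from $0$ to a positive value. Both cases contradict equilibrium.

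For the second statement, a unique vertex at distance $r$ would be an unoccupied separator. ∎

## 3 Example: complete bipartite graphs

When $k>n/2$, the extremal examples are complete bipartite graphs. They account for the term $n/(n-k)$.

**Lemma 4.** *For all $2\le k<n$, the star on $n$ vertices has exactly one equilibrium. If $k>n/2$, then $\mathrm{PoA}(n,k)=\mathrm{PoS}(n,k)=(n-1)/(n-k)$.*

*Proof.* Placing all players at the center is an equilibrium, since a leaf pays $1<m$. If the center is empty, a poorest player can move there and earn at least $n-k+1>m$. If the center holds $r\ge1$ players, a player on a leaf earns at most $1$. By moving to the center it would share at least $r+2$ customers with $r$ others. So the equilibrium is unique. Its cost is $n-1$, and the optimum is $n-k$.

Now let $k>n/2$, and let $f$ be an equilibrium on any connected graph. If $d(v,f)\ge2$, the next vertex $x$ on a shortest path from $v$ to $f$ has $\{v,x\}\subseteq S(x)$. This contradicts Lemma 2, as $m<2$. Hence $\mathrm{cost}(f)\le n-1$. ∎

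In particular $\Delta$, $\mathrm{PoA}$ and $\mathrm{PoS}$ are always defined and at least $1$.

**Lemma 5.** *If $k\ge4(n-k)+2$, then $\Delta(n,k)\ge n/(n-k)-3$.*

*Proof.* Let $j=n-k$ and $h=2j+1$, so that $k\ge2h$. We use $K_{h,n-h}$ and call the side of size $h$ the left side.

Let $g$ place the players on distinct vertices, leaving $j$ right vertices empty. A right player earns $1$. It would earn at most $1$ elsewhere on the right, and $\frac12+\frac{j+1}{h+1}=1$ on the left. A left player earns $1+j/h$. It would earn $\frac12+\frac jh$ elsewhere on the left, and at most $1+\frac1{k-h+1}\le1+\frac jh$ on the right. So $g$ is an equilibrium of cost $j$.

Let $f$ spread the players as evenly as possible over the left side. Each left vertex holds $r$ players for some $2\le r\le\lceil k/h\rceil\le 3k/(2h)$. Each of them earns
$$\frac{n-h}{k}+\frac1r\ \ge\ 1-\frac{j+1}{k}+\frac{2h}{3k}\ \ge\ 1.$$
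Moving to the right pays $1$. Moving on the left does not help, because the distribution is even. So $f$ is an equilibrium of cost $n-h$, and $(n-h)/j\ge n/j-3$. ∎

## 4 Existence of a Nash equilibrium is W[1]-hard

We reduce from Independent Set with solution size $k$. This problem is W[1]-hard [5]. Unless the Exponential Time Hypothesis (ETH) fails, it has no algorithm running in time $\varphi(k)q^{o(k)}$ on $q$-vertex graphs, for any computable $\varphi$ [3]. We borrow two ideas from the reduction in [6]: a large set of common neighbors confines the players to chosen vertices, and a cyclic gadget is unstable for two players.

Let $\Gamma$ be a graph with vertex set $X$, where $q=|X|\ge k\ge3$. Put $P=q+6$, $N=32P$ and $M=2qN-2P$. The graph $G$ starts from an independent set $U=X\cup\{a_0,a_1,a_2\}$, with indices taken modulo $3$. We add the following vertices.

- For each edge $xy$ of $\Gamma$, add $N$ *clients* adjacent to $x$ and $y$.
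- For each $x\in X$, add clients adjacent only to $x$ until $x$ has $4qN$ clients as neighbors. At least $3qN$ are added.
- For each $i$, add a set $Z_i$ of $M$ clients adjacent to $a_i$. Add also a vertex $y_i$ adjacent to $a_{i+1}$ and to all of $Z_i$.
- If there are $n_0$ vertices so far, add a set $H$ of $k(n_0+3)$ vertices, each adjacent to all of $U$.

The graph has polynomial size and diameter at most four. A client is at distance $1$ from its neighbors in $U$. A client in $Z_i$ is at distance $2$ from $a_{i+1}$. All other distances between clients and $U$ equal $3$.

**Lemma 6.** *If another player is in $U$, then every vertex of $U$ pays more than every vertex outside $U$. In an equilibrium all players are in $U$.*

*Proof.* With another player in $U$, a vertex outside $U$ pays at most $n_0+1$. A vertex of $U$ pays at least $(|H|-k)/k=n_0+2$. If no player is in $U$, a poorest player earns at most $(|H|+n_0)/3$. This is less than the $|H|-k$ that it can earn in $U$. ∎

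**Theorem 1.** *Deciding whether a graph has an equilibrium for $k$ players is W[1]-hard with parameter $k$, even for diameter at most four. Unless ETH fails, it cannot be done in time $\varphi(k)n^{o(k)}$ for any computable $\varphi$.*

*Proof.* We show that $G$ has an equilibrium if and only if $\Gamma$ has an independent set of size $k$. By Lemma 6 we only consider profiles and moves within $U$. Each player then earns $|H|/k$ from $H$, and between $0$ and $P$ from $U\cup\{y_0,y_1,y_2\}$.

Fix all players but one. Call a client *free* if it is at distance $3$ from all the fixed players. The *value* of $u\in U$ is what the remaining player earns from clients at $u$, minus $1/k$ for each free client. A free client within distance $2$ of $u$ thus contributes $\theta=1-1/k\ge2/3$. Other free clients contribute $0$, and a non-free client contributes the player's share in it. A change of value by more than $P$ changes the payoff in the same direction. The values are as follows.

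- A vertex $x\in X$ has value $4\theta qN$ if no fixed player is on $x$ or on a $\Gamma$-neighbor of $x$. Otherwise its value is at most $4\theta qN-N/6$. Its value is at most $2qN$ if it is occupied, and at least $3\theta qN\ge2qN$ if it is not.
- If no fixed player is in the gadget $\{a_0,a_1,a_2\}$, each $a_i$ has value $2\theta M=4\theta qN-4\theta P$.
- If exactly one fixed player is in the gadget, at $a_i$, then $a_{i-1}$, $a_i$, $a_{i+1}$ have values $(1+\theta)M$, $M$, $\theta M$ respectively.

Suppose that the players occupy $k$ distinct independent vertices of $\Gamma$. A move to the gadget or to an occupied vertex lowers the value by more than $P$. A move to an unoccupied vertex of $X$ does not raise the value, and by symmetry leaves the earnings from non-clients unchanged. So this profile is an equilibrium.

Suppose now that $\Gamma$ has no independent set of size $k$. Take any profile in $U$, with $r$ players in the gadget. In each case some player can raise its value by more than $P$.

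- If $r=0$, two players are on equal or $\Gamma$-adjacent vertices. One of them gains at least $N/6-4P>P$ by moving to $a_0$.
- If $r=1$, with the gadget player at $a_i$, any other player gains at least $M/k-4\theta P\ge N-4P$ by moving to $a_{i-1}$.
- If $r=2$, the two gadget players cannot each be at the cyclic predecessor of the other. One of them gains at least $\theta M$ by moving there.
- If $r\ge3$, some gadget player has value at most $M$. It gains at least $2qN-M=2P$ by moving to an unoccupied vertex of $X$.

So there is no equilibrium. The reduction runs in polynomial time and preserves $k$. ∎

## 5 Social cost discrepancy

We begin with the lower bounds for large $m$. Like the example in [6], they balance paths of length about $\sqrt m$ against groups of about $m$ customers. The first one is proved in the appendix.

**Lemma 7.** *For all sufficiently large $m$ and all $k\ge2$, we have $\Delta(n,k)\ge\beta/\sqrt2-O(1)$.*

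**Lemma 8.** *For all sufficiently large $m$ and all $k\ge2$, some $n$-vertex tree has an equilibrium and has price of stability at least $\beta-O(1)$.*

*Proof.* Let $\lambda=\lceil m\rceil-1$ and $D=\lceil2\sqrt{n/(k-1)}\rceil=\Theta(\sqrt m)$. Attach $k-1$ *legs* to a center $c$. Each leg is a path of $D$ vertices with $\lambda-D$ leaves at its far end. The remaining vertices are leaves attached to $c$. Together with $c$ they number $n-(k-1)\lambda>m$.

Placing all players on $c$ is an equilibrium, since a deviation pays at most $\lambda<m$.

Let $f$ be any equilibrium. Some player is within distance $1$ of $c$, as otherwise $S(c)$ would contain $c$ and all its leaves, against Lemma 2. So the players at depth at least $2$ in a leg serve only that leg. By Lemma 1 there is at most one such player per leg. By Lemma 3 its depth is exactly $2$. Hence $\mathrm{cost}(f)\ge(k-1)(\lambda-D)(D-1)$.

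The profile occupying $c$ and the far ends of the paths costs at most $n+(k-1)D^2/4=2n(1+O(m^{-1/2}))$. The ratio is at least $m\sqrt{(k-1)/n}\,(1-O(m^{-1/2}))=\beta-O(1)$. ∎

We turn to the upper bounds, where we compare a profile $f$ with a profile $g$. The sets $B(v)$ and $S(x)$ always refer to $f$. We define the *excess* of $g$ by
$$e(x)=\max\{d(x,g)-1,0\},\qquad \mathrm{ex}(g)=\sum_x e(x).$$
At least $n-k$ vertices are unoccupied in $g$, so
$$\mathrm{cost}(g)\ge(n-k)+\mathrm{ex}(g).\tag{1}$$

The next lemma says that if $v$ is far from $f$, then $g$ has many facilities or much excess in $B(v)$.

**Lemma 9.** *Let $f,g$ be profiles, and let $\ell\ge1$ and $h\ge0$ be integers. Put $J=\{i:d(g_i,f)>h\}$ and $t_v=|\{i\in J:g_i\in B(v)\}|$. Then for every vertex $v$,*
$$d(v,f)\le h+d(v,g)+(\ell+2)t_v+\frac1\ell\sum_{x\in B(v)}e(x).$$

*Proof.* Let $a=d(v,g)$ and $b=d(v,f)-h$. We may assume $a<b$. Let $v=x_0,x_1,\dots$ be a shortest path from $v$ to $f$. Its vertices $x_a,\dots,x_{b-1}$ lie in $B(v)$.

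Let $Q$ be the set of those distances $d(v,g_i)$ that are smaller than $b$. If $d(v,g_i)<b$, then $g_i\in B(v)$ and $i\in J$. So $|Q|\le t_v$, and $\min Q=a$. For $a\le u<b$, the triangle inequality gives
$$d(x_u,g)\ge\min_{r\in Q\cup\{b\}}|u-r|.$$

Put $\psi(j)=\max\{0,\min\{\ell,\ell+1-|j|\}\}$, so that $\sum_{j\in\mathbb Z}\psi(j)=\ell(\ell+2)$. Then
$$\ell-e(x_u)\le\sum_{r\in Q\cup\{b\}}\psi(u-r).$$
We sum this over $a\le u<b$. The term $r=a$ involves only arguments $j\ge0$, and the term $r=b$ only arguments $j<0$. Together they contribute at most $\ell(\ell+2)$, and so does each other term. Therefore
$$\ell(b-a)-\sum_{x\in B(v)}e(x)\le\ell(\ell+2)|Q|.\qquad∎$$

If $f$ is an equilibrium, then by Lemma 2 each vertex lies in at most $m$ of the sets $B(v)$. Summing Lemma 9 over $v$ gives
$$\mathrm{cost}(f)\le hn+\mathrm{cost}(g)+(\ell+2)|J|\,m+\frac m\ell\,\mathrm{ex}(g).\tag{2}$$

This already yields the right order of magnitude. As with smoothness arguments [12], it extends to randomized play by linearity. A *coarse correlated equilibrium* is a distribution over profiles in which no player can raise its expected payoff by always playing one fixed vertex. Pure and mixed equilibria are special cases.

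**Theorem 2.** *Let $G$ be connected and $2\le k<n$. If $f$ is drawn from a coarse correlated equilibrium, then for every profile $g$,*
$$\mathbb E[\mathrm{cost}(f)]\le\Big(\sqrt{n/k}+1+\frac{4n}{n-k}\Big)\mathrm{cost}(g).$$

*Proof.* Some player has expected payoff at most $m$. By always playing $x$ it would earn at least $\mathbb E|S(x)|$, so $\mathbb E|S(x)|\le m$ for every $x$. Apply Lemma 9 with $h=0$ and $\ell=\lceil\sqrt m\rceil$, and note that $\sum_vt_v\le\sum_{i=1}^k|S(g_i)|$. Summing over $v$, taking expectations and using (1), we get
$$\mathbb E[\mathrm{cost}(f)]\le\mathrm{cost}(g)+(\sqrt m+3)n+\sqrt m\,(\mathrm{cost}(g)-n+k)\le(\sqrt m+1)\,\mathrm{cost}(g)+4n.$$
Finally, $\mathrm{cost}(g)\ge n-k$. ∎

The leading constants require a closer look at $g$. For the next three lemmas, fix an equilibrium $f$ and a profile $g$ with $\mathrm{cost}(g)\le16n$. Assume that $\tau=\lceil m^{2/5}\rceil\ge16$.

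A customer $v$ is *near* if $d(v,g)\le\tau$. The number $\Phi$ of customers that are not near is at most $16n/\tau$. Let $q_i$ be the part of the payoff of player $i$ in $g$ that comes from near customers. Player $i$ is *heavy* if $q_i>m/2$, and *light* otherwise. Let $s$ be the number of light players. The *territory* of player $i$ is
$$T_i=\{x:d(x,g_i)\le\rho_i\},\qquad\text{where }\rho_i=d(g_i,f)-2\tau-1.$$
It is empty if $\rho_i<0$.

If $x\in T_i$ and $d(v,g_i)\le\tau$, then $d(v,x)\le\rho_i+\tau<d(g_i,f)-\tau\le d(v,f)$, so $v\in S(x)$. Lemma 2 therefore has two consequences.

- **(T1)** If $\rho_i\ge0$, then at most $m$ vertices are within distance $\tau$ of $g_i$. In particular $q_i\le m$.
- **(T2)** The territories of heavy players are pairwise disjoint. Indeed, $x\in T_i\cap T_j$ implies $q_i+q_j\le|S(x)|\le m$.

**Lemma 10.** *If $g$ is an equilibrium, or if $\rho_i\ge0$ for all $i$, then $s\le8k/\sqrt\tau$.*

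*Proof.* Let $g$ be an equilibrium and assume $s\ge1$. The light players earn at most $sm/2+\Phi$ in total, so one of them earns at most $m/2+\Phi/s$. By Lemma 1, no player earns more than $m+2\Phi/s$. Hence
$$km\le\frac{sm}2+\Phi+(k-s)\Big(m+\frac{2\Phi}s\Big).$$
This gives $sm/2\le2k\Phi/s$, so $s^2\le4k\Phi/m\le64k^2/\tau$.

If all $\rho_i\ge0$, then (T1) gives $n-\Phi=\sum_iq_i\le n-sm/2$. So $s\le32k/\tau\le8k/\sqrt\tau$. ∎

When there are few light players, a small set of customers cannot contribute much to the cost of $f$.

**Lemma 11.** *For every $A\subseteq V$ and every integer $L\ge\tau$,*
$$\sum_{v\in A}d(v,f)\le6L|A|+2Lsm+\frac{16nm}{L}.$$

*Proof.* Let $s_v$ be the number of light players $i$ with $g_i\in B(v)$. We claim that
$$d(v,f)\le6L+2Ls_v+\frac1L\sum_{x\in B(v)}d(x,g).$$
The lemma follows by summing over $v\in A$ and using Lemma 2.

Let $D=d(v,f)$, and assume $D\ge4L$. Take a shortest path $y_0,\dots,y_D=v$ from $f$ to $v$, so that $d(y_u,f)=u$. Call player $i$ *relevant* if $d(g_i,y_u)<L$ for some $u\ge4L$. In that case $d(v,g_i)<D-u+L<D$, so $g_i\in B(v)$. Moreover $d(g_i,f)\ge u-L+1$, and hence
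$$d(g_i,y_{4L})<u-3L\le u-L-2\tau\le\rho_i.$$
So $y_{4L}\in T_i$ for every relevant player. By (T2) at most one of them is heavy, and there are at most $1+s_v$ in total.

Each facility is at distance less than $L$ from fewer than $2L$ vertices of the path. Thus at least $D-4L-2L(1+s_v)$ of the vertices $y_{4L},\dots,y_D$ are at distance at least $L$ from $g$. They all lie in $B(v)$, which proves the claim. ∎

Let $I$ be the set of heavy players $i$ such that $\rho_i\ge0$ and $T_i$ contains no facility of a light player. Put $\Sigma=\sum_{i\in I}\rho_i$. Let $\omega=2$ if $g$ is an equilibrium, and $\omega=1$ otherwise.

**Lemma 12.** *We have $\Sigma\le4k+2\sqrt{(k-1)\,\mathrm{ex}(g)/\omega}$.*

*Proof.* Let $\eta=\min_i\rho_i$ if $|I|=k$, and let $\eta=0$ otherwise. Fix $i\in I$ and another player $j$. We bound $d(g_i,g_j)$ from below.

- If $j$ is light, then $d(g_i,g_j)\ge\rho_i+1$ by the definition of $I$.
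- If $\rho_j<0$, then $d(g_i,g_j)\ge\rho_i-\rho_j\ge\rho_i+1$.
- If $j$ is heavy and $\rho_j\ge0$, then $d(g_i,g_j)\ge\rho_i+\rho_j+1$ by (T2).

The first two cases occur only when $|I|<k$. So in all cases $d(g_i,g_j)\ge\rho_i+\eta+1$.

For each $1\le r\le\rho_i$ there are at least $\omega$ vertices at distance $r$ from $g_i$. This follows from connectivity if $\omega=1$, and from Lemma 3 if $\omega=2$. Each such vertex $x$ satisfies
$$e(x)+1\ge\min\{r,\rho_i+\eta+1-r\}\ge\int_{r-1}^r\min\{y,\rho_i+\eta-y\}\,dy.$$
Since $0\le\eta\le\rho_i$, the integral over $[0,\rho_i]$ equals $(\rho_i^2+2\rho_i\eta-\eta^2)/4$. The territories of the players in $I$ are disjoint, so
$$\frac{\mathrm{ex}(g)}\omega\ge\frac W4-\Sigma,\qquad\text{where }W=\sum_{i\in I}(\rho_i^2+2\rho_i\eta-\eta^2).$$

We claim that $W\ge\Sigma^2/(k-1)$. If $|I|<k$, this is the Cauchy–Schwarz inequality. If $|I|=k$, set aside a player with $\rho_i=\eta$ and put $\Sigma'=\Sigma-\eta\ge(k-1)\eta$. Cauchy–Schwarz for the other $k-1$ players gives
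$$W\ge\frac{\Sigma'^2}{k-1}+2\Sigma'\eta-(k-3)\eta^2=\frac{\Sigma^2}{k-1}+\frac{k-2}{k-1}\,\eta\,\big(2\Sigma'-(k-2)\eta\big)\ge\frac{\Sigma^2}{k-1}.$$
Therefore $\Sigma^2-4(k-1)\Sigma\le4(k-1)\,\mathrm{ex}(g)/\omega$, which implies the lemma. ∎

**Theorem 3.** *Over connected graphs, and uniformly for $2\le k<n$,*
$$\Delta(n,k)=\frac{\sqrt{(k-1)n/2}}{k}+\frac n{n-k}+O\big((n/k)^{2/5}\big),$$
*and both $\mathrm{PoA}(n,k)$ and $\mathrm{PoS}(n,k)$ are*
$$\frac{\sqrt{(k-1)n}}{k}+\frac n{n-k}+O\big((n/k)^{2/5}\big).$$

*Proof.* Let $m_0$ be a sufficiently large constant. Recall that $1\le\Delta,\mathrm{PoS}\le\mathrm{PoA}$.

For $m<2$, Lemmas 4 and 5 show that all three quantities are $n/(n-k)+O(1)$. Here we use that $n/(n-k)<7$ when Lemma 5 does not apply. For $2\le m\le m_0$, all three are $O(1)$ by Theorem 2, and $n/(n-k)\le2$.

Now let $m>m_0$. The lower bounds are Lemmas 7 and 8. For the upper bounds, let $f$ be an equilibrium and $g$ any profile, with $\omega$ as above. It suffices to prove
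$$\frac{\mathrm{cost}(f)}{\mathrm{cost}(g)}\le\frac\beta{\sqrt\omega}+O(m^{2/5}).$$
We use repeatedly that $\mathrm{cost}(g)\ge n-k\ge n/2$. There are three cases.

*Case 1: $\mathrm{cost}(g)>16n$.* Apply (2) with $h=0$ and $\ell=\lceil4\sqrt m\rceil$. The ratio is at most
$$1+\frac{4\sqrt m+3}{16}+\frac{\sqrt m}4\le\frac{\sqrt m}2+2\le\frac\beta{\sqrt2}+2.$$

*Case 2: $\mathrm{cost}(g)\le16n$, $g$ is not an equilibrium, and some $\rho_j<0$.* Apply (2) with $h=2\tau$ and $\ell=\lceil\sqrt{n/(k-1)}\rceil$. Since $j\notin J$, we have $|J|\le k-1$. Also $m/\ell\le\beta$ and $(\ell+2)(k-1)m\le\beta n+3n$. By (1) and $\beta k\le n$,
$$\mathrm{cost}(f)\le\beta\,(n+\mathrm{ex}(g))+O(\tau n)\le\beta\,\mathrm{cost}(g)+O(\tau n).$$

*Case 3: $\mathrm{cost}(g)\le16n$, and $g$ is an equilibrium or all $\rho_i\ge0$.* By Lemma 10, $s=O(k\,m^{-1/5})$. Let $A$ be the set of customers that are not within distance $\tau$ of any $g_i$ with $i\in I$ or $\rho_i<0$.

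A near customer in $A$ is served in $g$ only by players $i\notin I$ with $\rho_i\ge0$. At most $s$ of these players are light. At most $s$ are heavy, because their territories are disjoint and each contains the facility of a light player. By (T1),
$$|A|\le\Phi+2sm=O(n\,m^{-1/5}).$$
Lemma 11 with $L=\lceil m^{3/5}\rceil$ now gives $\sum_{v\in A}d(v,f)=O(n\,m^{2/5})$.

Each customer $v\notin A$ is within distance $\tau$ of some $g_i$ with $i\in I$ or $\rho_i<0$, and then $d(v,f)\le3\tau+1+\rho_i$. By (T1), each $i\in I$ is used in this way by at most $m$ customers. With Lemma 12 we obtain
$$\mathrm{cost}(f)\le m\Sigma+O(n\,m^{2/5})\le2m\sqrt{(k-1)\,\mathrm{ex}(g)/\omega}+O(n\,m^{2/5}).$$
On the other hand, (1) gives $\mathrm{cost}(g)\ge2\sqrt{(n-k)\,\mathrm{ex}(g)}$. Therefore
$$\frac{\mathrm{cost}(f)}{\mathrm{cost}(g)}\le m\sqrt{\frac{k-1}{\omega(n-k)}}+O(m^{2/5})=\frac\beta{\sqrt\omega}\sqrt{\frac m{m-1}}+O(m^{2/5})=\frac\beta{\sqrt\omega}+O(m^{2/5}).\qquad∎$$

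## Appendix

**Lemma 7.** *For all sufficiently large $m$ and all $k\ge2$, we have $\Delta(n,k)\ge\beta/\sqrt2-O(1)$.*

*Proof.* In the profiles below no player is on a leaf, and moves to leaves can be ignored. Indeed, a leaf pays $1$ if another player occupies its neighbor. Otherwise it pays no more than that neighbor.

We also use the following count. Consider an arc of length $a$ between two vertices of a cycle that are occupied by other players, where the two vertices may coincide. A player strictly inside this arc earns at most $a/2$ from the vertices of the cycle.

**Two players.** Let $D=\lceil\sqrt{2n}\rceil$, and choose $N\in\{2D,2D+1\}$ with $N\equiv n\pmod 2$. Take a cycle of length $N$ and two of its vertices $c,c'$ at distance $D$. Attach $(n-N)/2$ leaves to each of them. A player on $c$ or $c'$ earns at least $n/2$ against any opponent, so $(c,c)$ and $(c,c')$ are both equilibria. The first costs at least $(n-N)D/2$, and the second at most $n+(D+1)^2/2$. The ratio is at least $\sqrt{n/8}-O(1)=\beta/\sqrt2-O(1)$.

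**The graph for $k\ge3$.** Let $\mu=\lfloor m\rfloor$, and let $D$ be the least odd integer with $D\ge\sqrt{2n/(k-1)}$. Then $\sqrt{2m}\le D\le\sqrt{3m}+2$. Let $T=\lfloor\sqrt m/2\rfloor$ and $H=\lceil k/T\rceil$. For large $m$ we have
$$D\ge5,\qquad\mu\ge D+6,\qquad T(D-1)\le\mu-1,\qquad4H\le k+1.$$

Take a clique of $H$ *hubs* and attach $k-H$ *petals*, between $1$ and $T$ at each hub. A petal $P$ is a cycle of length $2D$ through its hub, together with $\sigma_P-D$ leaves attached to the opposite vertex, called its *tip*. A hub with $t$ petals also receives $\mu-1-t(D-1)$ leaves of its own. The total number of vertices is $H\mu+\sum_P\sigma_P$.

At each hub one petal is *reserved* and has $\sigma_P=\mu$. For the other $k-2H$ petals we choose $\sigma_P\in\{\mu,\mu+1,\mu+2\}$ so that there are exactly $n$ vertices. This is possible because $n-k\mu\le k-1\le2(k-2H)$.

We consider two profiles.

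- In $g$, there is one player on each hub and one on each tip.
- In $f$, there are two players on each hub. Each non-reserved petal has one player, on its cycle at distance $5$ from the hub.

Since $5$ and $D$ are odd, no customer is tied between two distinct occupied vertices. In both profiles, a hub player earns $\mu$ and the player of a petal $P$ earns $\sigma_P$.

**Both profiles are equilibria.** Let player $i$, with payoff $p_i\ge\mu$, move to a new vertex $x$ that is not a leaf.

(i) Suppose that $x$ is a hub holding $r$ players. The $r+1$ players at $x$ then share the $r\mu$ customers of that hub and at most $p_i$ customers released by $i$. So $i$ earns at most $(r\mu+p_i)/(r+1)\le p_i$.

(ii) Suppose that $x$ is a non-hub vertex of a petal $P$ whose hub holds another player. Then $i$ earns only within $P$.

- If no other player is inside $P$, then $i$ earns at most $D+(\sigma_P-D)=\sigma_P$. This is at most $p_i$, since $P$ is its own petal or is reserved.
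- If another player is at $x$, then $i$ earns $\sigma_P/2\le\mu$.
- Otherwise $x$ is inside an arc of length at most $2D-5$, and $i$ earns at most $\sigma_P-5/2<\mu$.

(iii) Suppose that $x$ is in a petal $P$ whose hub $c$ was occupied by $i$ alone. Then the profile is $g$, and the tip of $P$ is occupied. Outside $P$, player $i$ is farther than before from every customer. So there it can serve only its $\mu-D$ former customers that are not on the cycle of $P$.

- If $x$ is not the tip, then $i$ gets no leaf of the tip and at most $D$ from the cycle. Its total is at most $\mu$.
- If $x$ is the tip, then $i$ gets at most half of the $\sigma_P+D$ vertices of $P$. A third player, on another hub or another tip, is within distance $D$ of $c$. So $i$ gets at most a third of each customer outside $P$. Its total is at most $(\mu+2+D)/2+(\mu-D)/3\le\mu$.

**The costs.** In $g$, each cycle costs at most $D^2/2$ and each leaf costs $1$. In $f$, every leaf of a tip is at distance at least $D-4$ from all players. Thus
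$$\mathrm{cost}(g)\le n+\frac{(k-1)D^2}2=2n\big(1+O(m^{-1/2})\big),\qquad\mathrm{cost}(f)\ge(k-H)(\mu-D)(D-4).$$
Since $H-1<k/T$, we have $k-H\ge(k-1)(1-2/T)$. The ratio is therefore at least
$$\frac{(k-1)\,m\sqrt{2n/(k-1)}}{2n}\big(1-O(m^{-1/2})\big)=\frac\beta{\sqrt2}-O(1).\qquad∎$$
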